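# Learning Binary Perceptrons Perfectly under Every Smoothed Distribution

Claude

*Autonomous unpublished manuscript*

Exact identification of a perceptron with binary weights is studied when the inputs come from an arbitrary unknown distribution on the cube, perturbed by flipping each bit with a small fixed probability. For targets whose margin has mean square $O(n)$, it is shown that order $n+\sqrt n\log(1/\delta)$ examples are necessary and sufficient for confidence $1-\delta$. The algorithm always returns a consistent hypothesis, runs in nearly linear expected time, and has the best possible failure exponent. Under the uniform distribution it identifies all targets from one set of inputs as soon as any learner can, at the threshold $\sqrt{\pi/2}\,(\log 2)\,n^{3/2}$. It also follows that majority functions are properly PAC-learnable in polynomial time under every smoothed distribution.

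## 1. INTRODUCTION

Let $\mathbb B=\{-1,1\}$. A binary perceptron is a vector $w\in\mathbb B^n$. It gives an input $u\in\mathbb B^n$ the label $f_w(u)=\operatorname{sgn}\langle w,u\rangle$, where $\operatorname{sgn}0=1$. A learner receives independent inputs $u^1,\dots,u^m$ from a distribution $\mathcal D$, with labels $l_t=f_w(u^t)$ supplied by an unknown target $w$. It *generalises perfectly* if it returns $w$ itself.

Put $z^t=l_tu^t$. Let $b_t=1$ if $n$ is odd and $b_t=1-l_t$ if $n$ is even. By parity, a perceptron $v$ reproduces all the labels exactly when

$$\langle v,z^t\rangle\ge b_t,\qquad t=1,\dots,m.\tag{1}$$

Solving such systems over $\mathbb B^n$ is NP-hard (see [18] and [10, footnote 2]).

Fang and Venkatesh [10] proved that, for uniform $\mathcal D$, the majority rule $v=\operatorname{sgn}\sum_tz^t$ generalises perfectly at the threshold $m=\pi n\log n$. Its failure probability then decays like $e^{-m/\pi n}$. Exhaustive search needs only $1.45n$ examples [14], and later work has addressed the logarithm. Barbier *et al.* [4] showed that vanishing error becomes possible near $1.25n$ examples, and that message passing attains it near $1.49n$ for Gaussian inputs. The analysis of message passing extends to other inputs with independent centred coordinates [23]. Mean-field calculations give about $4.4n$ examples for an on-line Bayesian rule [15, 20], and order $n\sqrt{\log n}$ for a simpler rule [3].

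What remains when the coordinates are biased, dependent, and of unknown law? Golea and Marchand [12] PAC-learn binary perceptrons under product distributions from $O((n/\varepsilon)^4\log(n/\delta))$ examples. One can also fit a real half-space by linear programming. Neighbouring perceptrons typically disagree with probability of order $n^{-1/2}$, however, and at that accuracy the Vapnik–Červonenkis bounds call for order $n^{3/2}$ examples.

We show that a little independent noise in the inputs is enough for a linear sample. Fix $0<\sigma\le\frac12$. A *$\sigma$-product* is a product distribution on $\mathbb B^n$ in which each coordinate takes each value with probability at least $\sigma$. A distribution is *$\sigma$-smooth* if it is a mixture of $\sigma$-products. Any distribution becomes $\sigma$-smooth when its bits are flipped independently with probability $\sigma$, in the spirit of smoothed analysis [21]. Labels are those of the perturbed inputs.

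Call a target *$K$-balanced* if $\mathbb E\langle w,u\rangle^2\le Kn$. Under the uniform distribution every target is 1-balanced. Under any distribution this mean square averages to $n$ over all targets, so at least a fraction $1-1/K$ of them are $K$-balanced.

For every smooth distribution and every balanced target, our algorithm generalises perfectly from $O(n)$ examples. Its expected cost is then $O(n^2\log n)$, the same order as that of majority rule at its threshold. Its failure probability is $e^{-\Theta(m/\sqrt n)}$, with the optimal constant in the exponent.

Section 2 lists the known facts we use. Section 3 presents the algorithm and Section 4 the probabilistic estimates. Section 5 proves the main theorem and the threshold for identifying all targets at once. Section 6 treats PAC-learning, where no balance condition is needed.

## 2. PRELIMINARIES

We write $|y|$ for the Euclidean norm, $\|y\|_1$ for the $\ell_1$ norm, and $y^\perp$ for the component of $y$ orthogonal to the target. Distance between vertices is Hamming distance. Logarithms are natural, and $n$ is assumed large. The positive constants $c,C$ may change from line to line and depend only on $\sigma$ unless stated otherwise. Running time counts arithmetic operations, comparisons and random draws.

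We use the inequalities of Hoeffding, Chernoff and Paley–Zygmund freely. A Hamming ball of radius $1\le d\le n$ has at most $(en/d)^d\le e^{2\sqrt{nd}}$ vertices, and the last bound holds trivially for $d>n$.

*Fact* 1 (Monotone coupling [9, 22]). Let $\nu$ be a $\sigma$-product, and let $\nu_k$ be $\nu$ conditioned on exactly $k$ coordinates being $1$. If $k'\le k$, there is a coupling of $u'\sim\nu_{k'}$ and $u\sim\nu_k$ with $u'\le u$ coordinatewise.

*Fact* 2 (Sums of independent trials). Under a $\sigma$-product, the number of coordinates equal to $1$ takes no value with probability greater than $C/\sqrt n$. Each of its modes lies within $1$ of its mean [7].

*Fact* 3 (Matrix games [13]). Let $M$ be an $m\times n'$ matrix with entries in $[-1,1]$, and let $0<\eta<1$. A randomised algorithm finds a probability vector $q$ that maximises $\min_t(Mq)_t$ to within $\eta$, in expected time $O(\eta^{-2}(m+n')\log(m+n'))$.

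*Fact* 4 (Disagreement under the uniform distribution [5], [10, Lemma 7]). Put

$$a_k=2^{-k}\binom{k}{\lceil k/2\rceil}=\sqrt{\frac2{\pi k}}\,\bigl(1+O(1/k)\bigr).$$

Two distinct perceptrons disagree on a uniform input with probability at least $a_{n-1}$. Equality holds for neighbours.

## 3. CONTRACTION RULE

Majority rule itself cannot serve under smooth distributions.

EXAMPLE. *Biased inputs.* Let the coordinates be independent with mean $\frac12$, and take a target with $\sum_iw_i\sim\sqrt n$. The distribution is $\frac14$-smooth and the target is 2-balanced. The mean label tends to a positive limit, while the covariance of the label with each coordinate is $O(n^{-1/2})$. Hence $\mathbb Ez_i>0$ for every $i$. As $m\to\infty$, majority rule converges to $(1,\dots,1)$, which has about half its weights wrong.

The *contraction rule* starts from the majority tallies and corrects them on successively finer scales. It has one parameter $\kappa=\kappa(\sigma)>0$, fixed in Lemma 3, and uses no other knowledge of $\mathcal D$.

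**Step 1 (Alignment).** If no label is negative, go to Step 3 with an arbitrary $v$. Otherwise put $x=\sum_tz^t$. Call example $t$ an *offender* if $\langle x,z^t\rangle<-\kappa|x|$. Repeat the following two actions.

- With probability $1/m$, count the offenders, and leave the loop if there are at most $n$.
- Draw $t$ uniformly. If it is an offender, replace $x$ by $x-\langle x,z^t\rangle z^t/n$.

On leaving the loop, set $v=\operatorname{sgn}x$.

**Step 2 (Contraction).** Let $D$ be the largest power of two not exceeding $n/128$. For $d=D,D/2,\dots,1$ do the following.

- Let $g_t$ be $\langle v,z^t\rangle-b_t$ truncated to $[-4d,4d]$.
- In the ball $\|x-v\|_1\le4d$, find $x$ maximising $\min_t\bigl(g_t+\langle x-v,z^t\rangle\bigr)$ to within $\kappa\sqrt d$.
- Set $v=\operatorname{sgn}x$.

**Step 3 (Search).** Test vertices in order of distance from $v$, and return the first that satisfies (1).

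The update in Step 1 is the modified perceptron of Blum, Frieze, Kannan and Vempala [6]. Step 2 alternates linear programming with rounding, as does the feasibility pump [11]. It also draws on $\ell_1$-constrained recovery from signs [19] and on localisation near the decision boundary [2]. Falling back on a rarely needed search is a device of Dyer and Frieze [8].

The output always satisfies (1). The question is how far the search has to go. For an integer $1\le d\le n$, let

$$\mathcal Y_d=\{y\in\mathbb R^n:\ |y|^2=d,\ \ \|y\|_1\le8d,\ \ |y^\perp|^2\ge d/200\}.$$

Say that example $t$ *blocks* $y\in\mathcal Y_d$ if

$$\langle w,z^t\rangle-b_t\le2\kappa\sqrt d\qquad\text{and}\qquad\langle y,z^t\rangle\le-4\kappa\sqrt d.\tag{2}$$

Let $G_d$ be the event that some label is negative and every $y\in\mathcal Y_d$ is blocked by more than $d$ examples. Let $\hat d$ be the largest $d$ for which $G_d$ fails, with $\hat d=0$ if none fails.

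PROPOSITION 1. *On every sample of size $m\ge n$ labelled by $w$, Steps 1 and 2 take expected time $O(mn\log m)$. Step 3 starts within distance $10\hat d$ of $w$.*

*Proof.* We may assume that some label is negative, since otherwise $\hat d=n$. Initially, then, $\langle x,w\rangle\ge1$ and $|x|^2\le m^2n$. A replacement does not decrease $\langle x,w\rangle$, so $|x|^2\ge1/n$ throughout. It multiplies $|x|^2$ by at most $1-\kappa^2/n$. There are therefore at most $U=2\kappa^{-2}n\log(mn)$ replacements.

A pass of the loop has expected cost $O(n)$. A pass that begins with at most $n$ offenders ends the loop with probability $1/m$. Any other pass makes a replacement with probability above $n/m$. The expected number of passes is thus at most $m+Um/n=O(m\log m)$.

In Step 2 the ball is the convex hull of the $2n$ points $v\pm4de_i$, where $e_i$ is a coordinate vector. The maximisation is a matrix game with entries $g_t\pm4dz_i^t\in[-8d,8d]$. By Fact 3 it takes expected time $O(dm\log m)$, and forming the $g_t$ takes $O(mn)$. Summing over $d$ proves the time bound.

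For the second assertion we may assume $\hat d<n$, so that $G_n$ holds. Scale the final $x$ of Step 1 so that $|x|^2=n$. It has at most $n$ offenders, so it is not in $\mathcal Y_n$, and hence $|x^\perp|^2<n/200$. Thus $x=\lambda w+x^\perp$ with $\lambda>0$ and $\lambda^2>199/200$. A wrong sign at $i$ requires $|x_i^\perp|\ge\lambda$. There are therefore fewer than $n/199<2D$ wrong signs.

Suppose next that $G_d$ holds and that stage $d$ of Step 2 begins at distance less than $2d$ from $w$. Then $w$ lies in the ball, no $g_t$ is truncated from below, and the objective is nonnegative at $w$. Consequently

$$\langle x,z^t\rangle-b_t\ge-\kappa\sqrt d\qquad\text{for all }t.\tag{3}$$

Assume that $\operatorname{sgn}x$ is at distance at least $d$ from $w$. Then $|x-w|^2\ge d$, so $y=\theta(x-w)$ has $|y|^2=d$ for some $\theta\in(0,1]$. Also $\|y\|_1\le8d$ and $|y^\perp|^2\ge d-64d^2/n\ge d/2$. Hence $y\in\mathcal Y_d$, and by (2) some example has $\langle w+y,z^t\rangle-b_t\le-2\kappa\sqrt d$. But $w+y$ lies between $w$ and $x$, both of which satisfy (3). This contradiction shows that the stage ends at distance less than $d$.

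If $\hat d=0$, Step 2 therefore ends at $w$. Otherwise the first stage with $d\le\hat d$ begins at distance less than $2d$. A stage $d'$ changes at most $4d'$ signs, so this stage and the later ones change fewer than $8d$ in all. ∎

## 4. FOUR LEMMAS

Smoothness is preserved when coordinates change sign, so in this section we take $w=(1,\dots,1)$. Let $\nu$ be a $\sigma$-product. *Layer $k$* is the set of vertices with exactly $k$ coordinates equal to $1$. Write $p_k$ for its probability, and put $r_i(k)=\nu_k\{u_i=1\}$.

LEMMA 1. *Let $R_k=p_k^2/(p_{k-1}p_{k+1})$. Then $R_k\ge1+1/n$ for $0<k<n$. For $n/4\le k\le3n/4$,*

$$R_k\le1+C/n\qquad\text{and}\qquad r_i(k+1)-r_i(k)\le C/n.$$

*Proof.* Changing $u_i$ from $-1$ to $1$ multiplies the probability of a vertex by a fixed factor $\lambda_i\in[\sigma,1/\sigma]$. Hence

$$p_{k+1}\,r_i(k+1)=\lambda_i\,p_k\,(1-r_i(k)).\tag{4}$$

Summing over $i$ gives $(k+1)p_{k+1}=p_kL_k$, where $L_k=\sum_i\lambda_i(1-r_i(k))\ge\sigma(n-k)$. Therefore

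$$R_k=\frac{k+1}{k}\cdot\frac{L_{k-1}}{L_k}.$$

The differences $r_i(k)-r_i(k-1)$ are nonnegative by Fact 1, and they sum to $1$. So $0\le L_{k-1}-L_k\le1/\sigma$, which gives both bounds on $R_k$. Finally, (4) yields

$$\frac{r_i(k+1)}{r_i(k)}=R_k\,\frac{1-r_i(k)}{1-r_i(k-1)}\le R_k.\qquad∎$$

The layers on the two sides of the decision boundary are $k_j^+=\lceil n/2\rceil+j$ and $k_j^-=\lceil n/2\rceil-1-j$, for $j\ge0$. An example in either has $\langle w,z\rangle-b=2j$. Put

$$\mu_j=\min(p_{k_j^+},\,p_{k_j^-}),\qquad\beta(\nu)=\min\bigl(\nu\{f_w=1\},\,\nu\{f_w=-1\}\bigr),\qquad s(\nu)=\mathbb E_\nu\langle w,u\rangle.$$

LEMMA 2. *For integers $0\le J\le\sqrt n$,*

$$\sum_{j=0}^J\mu_j\ge c\,\beta(\nu)\,\frac{J+1}{\sqrt n}.$$

*Moreover $\beta(\nu)\ge c\exp(-Cs(\nu)^2/n)$.*

*Proof.* By Lemma 1 the sequence $p_k$ is unimodal. Let $k^*$ be a mode. For $k\ge k^*$ the lower bound on $R$ gives $p_{k+i}\le p_k(1+1/n)^{-i(i-1)/2}$, whence

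$$\sum_{i\ge0}p_{k+i}\le C\sqrt n\,p_k.\tag{5}$$

The mirror image of (5) holds for $k\le k^*$. In particular $p_{k^*}\ge c/\sqrt n$. The upper bound on $R$ then gives

$$p_k\ge\frac c{\sqrt n}\,e^{-C(k-k^*)^2/n}\qquad\text{whenever }k,k^*\in[n/4,3n/4].\tag{6}$$

If $k_J^-\le k^*\le k_J^+$, then (6) gives $\mu_j\ge c/\sqrt n$ for all $j\le J$, which suffices. If $k^*>k_J^+$, then for $j\le J$ we have $\mu_j=p_{k_j^-}$, and this is nonincreasing in $j$. By the mirror image of (5),

$$\beta(\nu)\le\sum_{j\le J}\mu_j+C\sqrt n\,\mu_J\le\Bigl(1+\frac{C\sqrt n}{J+1}\Bigr)\sum_{j\le J}\mu_j.$$

The case $k^*<k_J^-$ is symmetric.

For the second assertion, Fact 2 places $k^*$ within $1$ of $(n+s(\nu))/2$. If $|s(\nu)|\le n/4$, sum (6) over the first $\lfloor\sqrt n\rfloor$ layers on each side of the boundary. Otherwise use $\beta(\nu)\ge\sigma^n$. ∎

Under a biased distribution, $\langle y,u\rangle$ may have a large mean. The next lemma shows that such a mean cannot protect $y$ on both sides of the boundary.

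LEMMA 3. *There is $\kappa=\kappa(\sigma)\in(0,1/60)$ such that, whenever $|y|\le2$, $|y^\perp|\ge1/20$ and $0\le j\le\kappa\sqrt n$,*

$$\nu_{k_j^+}\{\langle y,u\rangle\le-5\kappa\}+\nu_{k_j^-}\{\langle y,u\rangle\ge5\kappa\}\ge6\kappa.$$

*Proof.* We first find $c_1=c_1(\sigma)>0$ such that

$$\nu_k\{|\langle y,u\rangle|\ge c_1\}\ge c_1\qquad(n/4\le k\le3n/4).\tag{7}$$

Given a matching of the coordinates into $\lfloor n/2\rfloor$ pairs, let $V$ be the sum of $(y_i-y_{i'})^2$ over those pairs with $u_i\ne u_{i'}$. These differences are unchanged when $y$ is replaced by $y^\perp$, so $V\le2|y^\perp|^2$.

Fix $u$ in layer $k$ and choose the matching uniformly at random. Each pair occurs with probability at least $1/n$, so

$$\mathbb EV\ge\frac1n\sum_{u_i=1}\ \sum_{u_{i'}=-1}(y^\perp_i-y^\perp_{i'})^2\ge\frac{\min(k,n-k)}n\,|y^\perp|^2\ge\frac{|y^\perp|^2}4.$$

In the second inequality the cross term is nonnegative because the coordinates of $y^\perp$ sum to zero. Averaging over $u$, we can fix a matching with $\mathbb E_{\nu_k}V\ge|y^\perp|^2/4$. For this matching, $V\ge|y^\perp|^2/8$ with probability at least $1/16$.

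Now condition on the sum of $u$ over each pair, and on the unmatched coordinate if there is one. Then $X=\langle y,u\rangle$ is a constant plus $\sum(y_i-y_{i'})u_i$, the sum being over the pairs with $u_i\ne u_{i'}$. The signs in this sum are independent, and each takes either value with probability at least $\sigma^2$. If $\bar x$ is the conditional mean, the conditional moments satisfy

$$\mathbb EX^2\ge\bar x^2+\sigma^2V,\qquad\mathbb EX^4\le C(\bar x^4+V^2).$$

By the Paley–Zygmund inequality, $X^2\ge\sigma^2V/2$ with conditional probability at least $c$. This proves (7).

Next use Fact 1 to couple $u\sim\nu_{k_j^+}$ and $u'\sim\nu_{k_j^-}$ with $u'\le u$. By Lemma 1,

$$\mathbb E|\langle y,u-u'\rangle|\le2\sum_i|y_i|\bigl(r_i(k_j^+)-r_i(k_j^-)\bigr)\le\frac{C(2j+1)}{\sqrt n}.$$

This is at most $c_1^2/4$ if $\kappa$ is small and $n$ is large. By (7) and Markov's inequality, with probability at least $c_1/2$ we have both $|\langle y,u\rangle|\ge c_1$ and $|\langle y,u-u'\rangle|\le c_1/2$. On that event either $\langle y,u\rangle\le-c_1$ or $\langle y,u'\rangle\ge c_1/2$. It remains to take $\kappa\le c_1/12$. ∎

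Now let $\mathcal D$ be $\sigma$-smooth. Each input is generated by drawing a $\sigma$-product $\nu$ and then drawing $u\sim\nu$. Put $\beta=\mathbb E\beta(\nu)$. Since $\mathbb Es(\nu)^2\le\mathbb E\langle w,u\rangle^2$, Lemma 2 and Jensen's inequality give

$$\beta\ge ce^{-CK}\qquad\text{for every $K$-balanced target.}\tag{8}$$

LEMMA 4. *Let $1\le d\le n$.*

(a) *A random example blocks a given $y\in\mathcal Y_d$ with probability at least $c\beta\sqrt{d/n}$.*

(b) *If $m\beta\ge C\sqrt{nd}\,\log(en/d)$, then $G_d$ fails with probability at most $\exp(-cm\beta\sqrt{d/n})$.*

*Proof.* Put $J=\lfloor\kappa\sqrt d\rfloor$. If an example drawn from $\nu$ falls in a layer $k=k_j^\pm$ with $j\le J$, *mark* it with probability $\mu_j/p_k$. A marked example satisfies the first inequality of (2). By Lemma 2, each example is marked with probability at least $c\beta\sqrt{d/n}$.

Given $\nu$ and $j$, a marked example is drawn from $\nu_{k_j^+}$ or $\nu_{k_j^-}$ with equal probabilities. Call $\tilde y$ *admissible* if $|\tilde y|\le2\sqrt d$ and $|\tilde y^\perp|\ge\sqrt d/20$. For admissible $\tilde y$, Lemma 3 gives

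$$\mathbb P\{\langle\tilde y,z\rangle\le-5\kappa\sqrt d\mid\text{marked}\}\ge3\kappa.\tag{9}$$

This proves (a).

For (b) we use Maurey's sampling argument [17]. Let $N=\lceil128d/\kappa^3\rceil$. Let $\mathcal N$ be the set of averages of $N$ vectors taken, with repetition, from $\{0,\pm8de_1,\dots,\pm8de_n\}$. Then

$$|\mathcal N|\le\binom{2n+N}{N}\le\exp\bigl(Cd\log(en/d)\bigr).$$

Let $T$ be the number of marked examples. By Chernoff's bound, $T\ge cm\beta\sqrt{d/n}$ except with probability $\exp(-cm\beta\sqrt{d/n})$. Condition on which examples are marked. They remain independent. By Hoeffding's inequality, except with probability $|\mathcal N|e^{-2\kappa^2T}$, every admissible $\tilde y\in\mathcal N$ satisfies the inequality inside (9) on at least $2\kappa T$ marked examples. Finally, some label is negative except with probability $e^{-m\beta}$.

If the constant in the hypothesis is large, these three exceptional probabilities add up to at most the stated bound, and $\kappa T>d$. Suppose that none of the exceptions occurs.

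Any $y\in\mathcal Y_d$ is the mean of a random vector with values in $\{0,\pm8de_i\}$. Let $\tilde y$ be the average of $N$ independent copies of this vector. Then $\mathbb E|\tilde y-y|^2\le64d^2/N$, and the same bound holds for $\mathbb E\langle\tilde y-y,z\rangle^2$ for every fixed $z\in\mathbb B^n$. Hence some $\tilde y\in\mathcal N$ satisfies

$$|\tilde y-y|^2+\frac1T\sum_{t\text{ marked}}\langle\tilde y-y,z^t\rangle^2\le\kappa^3d.$$

This $\tilde y$ is admissible, because $|\tilde y-y|\le\sqrt d/60$ and $|y^\perp|\ge\sqrt d/15$. At most $\kappa T$ marked examples have $|\langle\tilde y-y,z^t\rangle|>\kappa\sqrt d$. So at least $\kappa T>d$ marked examples block $y$. ∎

## 5. PERFECT GENERALISATION

How reliable can any learner be? Let $\varepsilon(v)=\mathbb P\{f_v(u)\ne f_w(u)\}$, and put

$$\varepsilon_*=\min_{v\ne w}\varepsilon(v).$$

With probability $(1-\varepsilon_*)^m$ the sample fails to separate the target from its closest competitor. The main theorem says that, from a linear sample size onwards, this accounts for the failures of the contraction rule up to a polynomial factor.

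THEOREM 1. *Fix $0<\sigma\le\frac12$ and $K>2$. There are $c,C>0$, depending only on $\sigma$ and $K$, such that the following holds for all large $n$, every $\sigma$-smooth $\mathcal D$ and every $K$-balanced target $w$. We have $c/\sqrt n\le\varepsilon_*\le C/\sqrt n$, and:*

1. (Necessity). *Every learner, even one that knows $\mathcal D$ and has unlimited time, fails with probability at least $\frac12(1-\varepsilon_*)^m$ on $w$ or on its closest competitor. If it identifies every $K$-balanced target with confidence $1-\delta$, where $\delta\le\frac14$, then $m\ge c\bigl(n+\sqrt n\log(1/\delta)\bigr)$.*

2. (Sufficiency). *If $m\ge Cn$, the contraction rule runs in expected time $O(mn\log m)$ and fails to return $w$ with probability at most $n^C(1-\varepsilon_*)^m$. In particular, $O\bigl(n+\sqrt n\log(1/\delta)\bigr)$ examples give confidence $1-\delta$.*

When $\log(1/\delta)\gg\sqrt n$, the two failure bounds meet at $m\sim\varepsilon_*^{-1}\log(1/\delta)$. For the uniform distribution this is $\sqrt{\pi n/2}\,\log(1/\delta)$.

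We begin with a statement that holds for every target, balanced or not.

PROPOSITION 2. *If $m\beta\ge Cn$, the contraction rule runs in expected time $O(mn\log m)$, and Step 2 ends at $w$ with probability at least $1-\exp(-cm\beta/\sqrt n)$.*

*Proof.* Since $\sqrt{nd}\log(en/d)\le2n$, Lemma 4(b) applies to every $d$. Thus $\mathbb P\{\hat d>0\}\le n\exp(-cm\beta/\sqrt n)$. The factor $n$ is absorbed by decreasing $c$, and Proposition 1 gives the second claim. By the same proposition, the expected number of vertices tested in Step 3 is at most

$$1+\sum_{d=1}^n\exp\Bigl(7\sqrt{nd}-cm\beta\sqrt{d/n}\Bigr).$$

This is $1+o(1)$ when $C$ is large. Each test costs $O(mn)$. ∎

*Proof of Theorem* 1. Constants may now depend on $K$. By (8), $\beta\ge c$, so Proposition 2 gives the time bound.

Let $v\ne\pm w$, and let $d\le n/2$ be its distance from the nearer of $w$ and $-w$. Put $y=(v-w)/2$ in the first case and $y=(v+w)/2$ in the second. Then $|y|^2=\|y\|_1=d$ and $|y^\perp|^2=d-d^2/n\ge d/2$, so $y\in\mathcal Y_d$. Since $v=2y\pm w$, any example that blocks $y$ violates (1) at $v$. Lemma 4(a) therefore gives

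$$\varepsilon(v)\ge c\sqrt{d/n}.\tag{10}$$

Also $\varepsilon(-w)\ge\beta$, because $-w$ mislabels every negative example. Hence $\varepsilon_*\ge c/\sqrt n$. A neighbour of $w$ can disagree with it only on the layers $k_0^\pm$. By Fact 2, any two neighbours disagree with probability at most $C/\sqrt n$, so $\varepsilon_*\le C/\sqrt n$.

The rule returns a solution of (1), so it can fail only if (1) has a second solution. There are at most $2e^{2\sqrt{nd}}$ vertices $v$ with a given value of $d$. For $m\ge Cn$, (10) shows that the probability that one of them satisfies (1) is at most $\exp(-cm\sqrt{d/n})$. By Lemma 4(b), $G_d$ fails with probability bounded in the same way.

Since $\varepsilon_*\le C/\sqrt n$, there is a constant $d_1$ such that both bounds are at most $(1-\varepsilon_*)^m$ for all $d>d_1$. At most $2(n+1)^{d_1}$ competitors lie within distance $d_1$ of $\pm w$, and each satisfies (1) with probability at most $(1-\varepsilon_*)^m$. Altogether,

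$$\mathbb P\{\text{(1) has a second solution, or }\hat d>d_1\}\le n^C(1-\varepsilon_*)^m.\tag{11}$$

This proves sufficiency.

For necessity, two targets that disagree with probability $\varepsilon$ label the whole sample identically with probability $(1-\varepsilon)^m$. The learner's failure probabilities on the two targets therefore sum to at least this amount, which gives the first assertion.

As $K>2$, more than half of all vertices are $K$-balanced, and so two neighbours are. Hence $\delta\ge\frac12(1-C/\sqrt n)^m$, which gives $m\ge c\sqrt n\log(1/\delta)$. Finally, once the inputs and the learner's coins are fixed, it has at most $2^m$ possible outputs. Averaging over the balanced targets gives $2^m\ge\frac34\,2^{n-1}$, so $m\ge n-2$. ∎

*Remarks.* (i) Each event $G_d$ persists when examples are added. The sufficiency assertion therefore survives an adversary who inspects the sample and mixes in any further correctly labelled examples. The time bound then refers to the enlarged sample.

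(ii) Let $m\ge\alpha n$ for any fixed $\alpha>0$, and let the target be $K$-balanced. Lemma 4(b) still applies to all $d\le\rho n$, for some $\rho=\rho(\alpha,\sigma,K)\in(0,1/128)$. Start Step 2 at the largest power of two below $\rho n$. By the proof of Proposition 1, with probability tending to one it carries *every* vertex at distance less than $\rho n$ from $w$ to $w$. So any method that leaves $o(n)$ wrong weights, message passing included, becomes exact with no further examples.

(iii) Some condition on the target is unavoidable. If the coordinates are independent with mean $\frac12$, then $(1,\dots,1)$ disagrees with a neighbour with exponentially small probability.

The bound (11) is strong enough to let the target be chosen after the inputs have been seen. For Gaussian inputs, the results of Matsumoto and Mazumdar [16] give such a guarantee from $n^{3/2}$ examples, up to logarithmic factors. For non-Gaussian inputs, the bounds in [1] concern approximate recovery. On the cube we obtain the exact threshold.

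THEOREM 2. *Let $\mathcal D$ be uniform, put $m^*=\sqrt{\pi/2}\,(\log2)\,n^{3/2}$, and fix $0<\zeta<1$. Each of the following holds with probability tending to one over the inputs.*

1. (Necessity). *If $m\le(1-\zeta)m^*$, two distinct perceptrons label all the inputs identically.*

2. (Sufficiency). *If $m\ge(1+\zeta)m^*$, then for every target the contraction rule returns that target, in expected time polynomial in $m$.*

*Proof.* By Fact 4, $\varepsilon_*=a_{n-1}$, so $m^*\varepsilon_*\sim n\log2$. For sufficiency, sum (11) over the $2^n$ targets. The total is at most $2^{-\zeta n+o(n)}$. Outside this event, (1) has a unique solution for every target, and Step 3 searches only to the constant radius $10d_1$.

For necessity, put $n'=n-1$ and let $v\in\mathbb B^{n'}$. The perceptrons $(v,1)$ and $(v,-1)$ disagree on $u$ exactly when the first $n'$ coordinates of $u$ are at distance $\lceil n'/2\rceil$ from $v$. Say then that $u$ *covers* $v$. We must find an uncovered vertex.

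The vertices covered by one input all lie in one parity class of $\mathbb B^{n'}$. Condition on the class served by each input, and choose a class served by $m'\le m/2$ of them. These inputs remain independent. Each covers a given vertex of the class with probability $q=2a_{n'}$. It covers two given vertices at even distance $h$ with probability $q_h=2a_ha_{n'-h}$.

Let $X$ count the uncovered vertices of the class. Then

$$\mathbb EX=2^{n'-1}(1-q)^{m'}\ge2^{\zeta n-o(n)},\qquad\frac{\mathbb EX^2}{(\mathbb EX)^2}=\mathbb E_h\Bigl(1+\frac{q_h-q^2}{(1-q)^2}\Bigr)^{m'},$$

where $h$ is Binomial$(n',\frac12)$ conditioned to be even. Put $\Delta=h-n'/2$, and split the last expectation into three ranges.

If $|\Delta|\le n'/4$, the expansion of $a_k$ gives $q_h-q^2=O(n^{-2}+\Delta^2n^{-3})$. The integrand is then at most $\exp\bigl(Cn^{-1/2}(1+\Delta^2/n)\bigr)$. Since $\Delta/\sqrt n$ has sub-Gaussian tails, this range contributes at most $1+o(1)$.

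If $|\Delta|>n'/4$ and $\min(h,n'-h)\ge\sqrt n$, then $q_h=O(n^{-3/4})$, and the integrand is at most $e^{Cn^{3/4}}$. This range has probability at most $e^{-cn}$, so it contributes $o(1)$.

Each vertex has only $2^{o(n)}$ partners with $\min(h,n'-h)<\sqrt n$. These pairs contribute at most $2^{o(n)}/\mathbb EX=o(1)$.

Hence $\mathbb P\{X>0\}\ge(\mathbb EX)^2/\mathbb EX^2\to1$. ∎

## 6. ε-GENERALISATION

An unbalanced target may be impossible to identify from a sample of polynomial size. Can a binary hypothesis with small error still be found? Without smoothing this is intractable unless RP = NP (see [18] and [10, footnote 2]). With smoothing, Proposition 2 applies unless $\beta$ is small, and a small $\beta$ forces margins wide enough for randomised rounding.

THEOREM 3. *For each $\sigma$ there is a constant $A$ with the following property. Let $0<\varepsilon,\delta\le\frac12$ and*

$$m\ge\varepsilon^{-A}\bigl(n+\sqrt n\log(1/\delta)\bigr).$$

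*For every $\sigma$-smooth distribution and every target, an algorithm with expected time polynomial in $m$ returns, with confidence $1-\delta$, a binary perceptron whose error probability is at most $\varepsilon$.*

*Remarks.* Compared with [12], the dependence on $n$ is linear rather than quartic, and the coordinates may be dependent. That paper allows arbitrary biases and a threshold, while our exponent $A$ depends on $\sigma$.

*Proof.* Run Steps 1 and 2 to obtain a first candidate. Next put $\Lambda=\sqrt{8n\log(16/\varepsilon)}$. By linear programming, minimise

$$\sum_t\max\bigl(0,\ \Lambda-\langle x,z^t\rangle\bigr)\qquad\text{over }x\in[-1,1]^n.$$

Draw $\lceil\log_2(4/\delta)\rceil$ further candidates from the product distribution on $\mathbb B^n$ with mean $x$. Return the candidate with the fewest mistakes on the sample.

By Chernoff's bound, except with probability $2^ne^{-\varepsilon m/4}\le\delta/4$, every perceptron with at most $\varepsilon m/4$ mistakes has error at most $\varepsilon$. It suffices to show that some candidate makes this few mistakes, except with probability $\delta/2$.

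If $\beta>\varepsilon^{A/2}$ and $A$ is large, Proposition 2 shows that the first candidate is $w$, except with probability $\delta/2$.

Suppose instead that $\beta\le\varepsilon^{A/2}$. By Lemma 2, a component $\nu$ with $|s(\nu)|\le2\Lambda$ has $\beta(\nu)\ge\varepsilon^C$. Such components therefore have total weight at most $\beta\varepsilon^{-C}$. Applying Hoeffding's inequality to the others gives, for large $A$,

$$\mathbb P\{|\langle w,u\rangle|\le\Lambda\}\le\beta\varepsilon^{-C}+e^{-\Lambda^2/2n}\le\varepsilon/64.$$

Except with probability $e^{-c\varepsilon m}\le\delta/4$, at most $\varepsilon m/32$ examples fall in this band. The objective at $w$, and hence at $x$, is then at most $\Lambda\varepsilon m/32$. So at most $\varepsilon m/16$ examples have $\langle x,z^t\rangle\le\Lambda/2$.

A rounded candidate mislabels each other example with probability at most $e^{-\Lambda^2/8n}=\varepsilon/16$. Its expected number of mistakes is thus at most $\varepsilon m/8$, and with probability at least $\frac12$ it makes at most $\varepsilon m/4$. The probability that all rounded candidates do worse is at most $\delta/4$. ∎

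## 7. SUMMARY

The theorem of Fang and Venkatesh gives perfect generalisation from $\pi n\log n$ uniform examples. The linear sample sizes later obtained for vanishing error [4, 23] rest on independent centred coordinates.

The contraction rule gives exact identification of balanced targets from $\Theta(n+\sqrt n\log(1/\delta))$ examples under every smooth distribution, knowing only $\sigma$. Both this order and the constant in the failure exponent are optimal among all learners. The rule solves the integer program (1) on every sample, and does so in nearly linear expected time. Under the uniform distribution it also attains the exact threshold for identifying all targets from one set of inputs.

We have not determined the constant multiplying $n$. The proofs give a large one, which for uniform inputs does not compete with the value $1.49$ of message passing, although Remark (ii) transfers any such constant from vanishing error to exact identification. The best constant for a given smooth distribution, and the best dependence on $\sigma$, remain open.
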